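\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Stratifying on Treatment Status\\ with Unknown Population Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighting a sample that is stratified on treatment status requires the population shares of the treatments. We show that when individuals choose among three or more treatments by maximizing an additive random utility with an unknown error distribution, the sample itself generically identifies the shares. Their reciprocals solve a linear equation with observable coefficients. We classify all models in which this equation fails to determine the shares. In every other model, we obtain closed-form, root-$n$ asymptotically normal estimators.
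\end{abstract}

\section{Introduction}

Evaluation studies often draw the participants in a program and their comparison groups separately. The data then reveal the distribution of outcomes and covariates within each group, but the group sizes are set by the researcher. The population shares of the groups are often unavailable \citep{HT09}.

\citet{HHRS24} show why this matters. In such samples, the usual estimators of the average treatment effect (ATE) and the local average treatment effect (LATE) are inconsistent. They correct both by reweighting, taking the shares as known. We ask when the shares can be learned from the stratified sample itself.

Our starting point is that the untreated usually have several options. One of the motivating examples of \citet{HHRS24} compares a new type of school in Dhaka with both government and non-governmental schools. Likewise, a child who is not in Head Start may attend another preschool or stay at home \citep{KW16}. The standard selection model for such settings is the additive random utility model with continuous instruments \citep{HUV08}.

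The classical literature on choice-based samples estimates unknown shares through a parametric form for the choice probabilities \citep{MM81,Cos81,HMM85}. It also found that this is impossible in the multinomial logit model, where the intercepts absorb the sampling weights \citep{ML77}. A model with an unrestricted error distribution has free intercepts too, so one might expect it to say nothing about the shares.

That expectation is correct with two treatments and wrong with three or more. Utility maximization makes the cross derivatives of the choice probabilities symmetric, and incorrect weights typically destroy the symmetry. We turn this restriction into a \textit{linear} equation in the reciprocals of the shares, whose coefficients involve only the densities of the instruments within the strata.

Our main result, Proposition \ref{p:class}, classifies every model in which the equation leaves the shares undetermined. With full instrument support, the identified set in the class of convex surplus models is a point, an explicit curve, or the set of all reweightings of a system of logit nests. The curves come from a family that we call elliptic, which includes random utility models that are neither logit nor nested. All multinomial probit models are identified, even if the instruments vary only over a small open set. Among models with exchangeable errors, logit is the only exception. Whenever the equation determines the shares, they can be estimated at the parametric rate. When two random utility models with different shares fit the data, even the sign of the LATE can be unidentified.

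To our knowledge, this is the first point identification result for the shares that uses neither a parametric error distribution nor independence restrictions among the observed regressors.\footnote{\citet{SY22} conduct inference over a given range of shares. \citet{CC05} and \citet{ED15} recover unknown shares from independence restrictions among observed variables. \citet{BBM08} extend the logit invariance to block additive generalized extreme value models, which are among our exceptions. Proposition \ref{p:class} supplies the converse and the remaining cases. \citet{AR19} use symmetry of cross derivatives to identify utility indices under random sampling. The connection with differential geometry is credited in Remark \ref{r:geom}.}

\section{Population Shares}

There are $J$ treatments with potential outcomes $Y_1,\dots,Y_J$. We observe $Y\equiv Y_D$, where
\begin{equation}
D=\arg\max_j\,(Z_j+\varepsilon_j),\qquad Z\text{ is independent of }(\varepsilon,Y_1,\dots,Y_J).\label{model}
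\end{equation}
For example, $Z_j$ may be minus the price of treatment $j$. We treat $Z$ as observed until Section \ref{s:index}. The distribution of $\varepsilon$ is unknown, and $\varepsilon$ may depend on the potential outcomes. We assume $J\geq3$ unless stated otherwise.

Only differences matter in (\ref{model}), so we regard $Z$ and $\varepsilon$ as elements of $\cV\equiv\R^J/\R\iota$, where $\iota$ is the vector of ones. A function on $\cV$ is a function on $\R^J$ that is unchanged by adding multiples of $\iota$. We write $\partial_j$ for the derivative along the $j$th unit vector $e_j$. Densities on $\cV$ refer to the coordinates $(z_k-z_J)_{k<J}$, and smooth means $C^\infty$. The density $g$ of $Z$ is unknown. It is smooth and positive on a nonempty open set $O\subset\cV$, and \textit{full support} means $O=\cV$.

Let $p_j(z)\equiv\Pr(D=j|Z=z)$ and $\pi_j\equiv\Pr(D=j)$. Both vectors lie in the open simplex $\Delta$. We consider two classes of models.
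\begin{itemize}
\item The \textit{random utility class} $\cR$ consists of the models (\ref{model}) in which $\varepsilon$ has a continuous positive density on $\cV$ and every derivative of $p$ exists and is bounded.
\item The \textit{convex surplus class} $\cG$ consists of the systems $p=\nabla G$, where $G$ is smooth on $\R^J$, $G(z+c\iota)=G(z)+c$, the Hessian of $G$ is positive definite on $\cV$, and $\nabla G:\cV\to\Delta$ is a diffeomorphism.
\end{itemize}
We refer to a model by either $p$ or $G$. It is well known that $\cR\subset\cG$ (see Lemma \ref{l:rum}). The larger class corresponds to perturbed utility models \citep{HS02}.

The sample reveals the distribution of $(Y,Z)$ given $D=j$ for each $j$. In particular, it reveals the stratum densities
\begin{equation}
g_j(z)=g(z)p_j(z)/\pi_j.\label{bayes}
\end{equation}
For $\mathcal{C}=\cR$ or $\cG$, let $\Pi(\mathcal{C})$ be the set of share vectors that these densities allow. That is, $\tilde\pi\in\Delta$ belongs to $\Pi(\mathcal{C})$ if $g_j=\tilde g\tilde p_j/\tilde\pi_j$ almost everywhere, for all $j$, some density $\tilde g$, and some $\tilde p\in\mathcal{C}$. We say that $\pi$ is \textit{identified} if $\Pi(\cG)=\{\pi\}$. This implies identification within $\cR$.

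\subsection{A Linear Equation for the Shares}

Because $\partial_ip_j=\partial_jp_i$, any three distinct treatments satisfy
\begin{equation}
(p_k\partial_ip_j-p_j\partial_ip_k)+(p_i\partial_jp_k-p_k\partial_jp_i)+(p_j\partial_kp_i-p_i\partial_kp_j)=0.\label{cyc}
\end{equation}
Define the observable function
\[
A_{ijk}\equiv g_k\partial_ig_j-g_j\partial_ig_k.
\]
When we substitute (\ref{bayes}) into (\ref{cyc}), the derivatives of $g$ cancel and the first bracket becomes $\pi_j\pi_kA_{ijk}/g^2$. Hence $\theta_j=1/\pi_j$ solves
\begin{equation}
\theta_iA_{ijk}(z)+\theta_jA_{jki}(z)+\theta_kA_{kij}(z)=0\quad\text{for all }z\in O\text{ and distinct }i,j,k.\label{key}
\end{equation}

To describe the other solutions, let $s_{jk}\equiv-\partial_kp_j/(p_jp_k)$ for $j\neq k$. Let $L(O)$ be the linear space of vectors $u\in\R^J$ such that
\begin{equation}
(u_i-u_j)s_{ij}+(u_j-u_k)s_{jk}+(u_k-u_i)s_{ki}=0\quad\text{on }O\text{ for all distinct }i,j,k.\label{hirota}
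\end{equation}
It always contains $\iota$. We write $L\equiv L(\cV)$. For $u>0$, define the reweighted choice probabilities
\[
p^u_j\equiv\frac{p_j}{u_jN},\qquad N\equiv\sum_k\frac{p_k}{u_k}.
\]
Ratios of vectors are taken componentwise.

\begin{proposition}\label{p:linear}
Let $G\in\cG$.

(a) The solutions of (\ref{key}) are $\theta=u/\pi$ with $u\in L(O)$. Every $\tilde\pi\in\Pi(\cG)$ satisfies $\pi/\tilde\pi\in L(O)$. Thus, if $\dim L(O)=1$, then $\pi$ is identified and $\pi_j=\theta_j^{-1}/\sum_k\theta_k^{-1}$ for any nonzero solution $\theta$.

(b) With full support, $\Pi(\cG)=\{\tilde\pi\in\Delta:\pi/\tilde\pi\in L\}$. If also $G\in\cR$, then $\Pi(\cR)$ is the subset for which $u=\pi/\tilde\pi$ satisfies $(-1)^{J-1}\partial_2\cdots\partial_Jp_1^u>0$ everywhere.
\end{proposition}

\begin{remark}
In the design of \citet{HHRS24} there are two strata, the treated ($D=1$) and the controls. If the options taken by the controls are recorded, then $\rho_j\equiv\Pr(D=j|D\neq1)$ is identified. Equation (\ref{key}) gives
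\[
\frac{1-\pi_1}{\pi_1}=-\frac{A_{231}(z)/\rho_2+A_{312}(z)/\rho_3}{A_{123}(z)}.
\]
Since $A_{123}=g_2g_3\,\partial_1\log(p_2/p_3)$, the fraction treated is identified as soon as the price of the treatment affects the composition of the controls somewhere in $O$.
\end{remark}

\subsection{Classification of the Exceptions}

We now solve (\ref{hirota}) for $G$. This requires two definitions.

We say that $G$ is \textit{nested} if there is a partition $B_1,\dots,B_K$ of the treatments, with $K\geq2$, such that
\begin{equation}
G(z)=F\bigl(G_1(z_{B_1}),\dots,G_K(z_{B_K})\bigr),\label{nest}
\end{equation}
where $F$ and the $G_b$ are convex surplus functions of the appropriate dimensions. We call $F$ the upper model and write $b(j)$ for the nest of $j$. Singleton nests are allowed, so the trivial nesting $F=G$ is included. The model $F$ is \textit{logit} if $\partial_bF(y)\propto\exp((y_b+c_b)/\sigma)$ for some $\sigma>0$.

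Next, fix nodes $a_1<\dots<a_K$. For $P$ in the open simplex of $\R^K$, the function
\[
R(\mu)\equiv\sum_{b=1}^K\frac{P_b}{\mu-a_b}
\]
has exactly one root $\lambda_m(P)$ in each interval $(a_m,a_{m+1})$. These roots are the classical elliptic coordinates of $P$. We call $F$ \textit{elliptic} with nodes $a$ if there are smooth positive functions $h_m$ on $(a_m,a_{m+1})$ such that, with $P=\nabla F(y)$,
\begin{equation}
y_b-F(y)=\sum_{m=1}^{K-1}\int^{\lambda_m(P)}\frac{h_m(t)}{t-a_b}\,dt,\qquad b=1,\dots,K,\label{ell}
\end{equation}
for some constants of integration. Equation (\ref{ell}) is an explicit inverse demand system. If all $h_m$ equal the same constant $\sigma$, the right side is $\sigma\log P_b$ plus a constant, so logit is elliptic for any nodes. Every model with $K=2$ is elliptic. Both facts follow from Lemma \ref{l:ell}.

\begin{proposition}\label{p:class}
Let $G\in\cG$ and assume full support. The shares fail to be identified if and only if $G$ is nested with an elliptic upper model. More precisely, exactly one of the following holds.

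(i) $\dim L=1$ and $\Pi(\cG)=\{\pi\}$.

(ii) $\dim L=2$. Then $G$ has the form (\ref{nest}) with $F$ elliptic. With the nodes translated so that $a_1<0<a_K$, the set $\Pi(\cG)$ is the curve
\[
\tilde\pi_j\propto\frac{\pi_j}{1+\tau a_{b(j)}},\qquad-\frac1{a_K}<\tau<-\frac1{a_1}.
\]

(iii) $\dim L=K\geq3$. Then $G$ has the form (\ref{nest}) with $K$ nests and $F$ logit. The set $\Pi(\cG)$ consists of all $\tilde\pi\in\Delta$ that have the true relative shares within each nest. If $G\in\cR$, then $\Pi(\cR)=\Pi(\cG)$.
\end{proposition}

In particular, multinomial logit is the only model in which the data place no restriction on the shares. The classification is exact for $\cG$. Within $\cR$, the inequality in Proposition \ref{p:linear}(b) may remove points of the curve in case (ii). The next result shows that case (ii) nevertheless produces failures of identification within $\cR$, in families of arbitrarily large dimension and with all nests singletons.

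\begin{proposition}\label{p:exist}
Fix nodes $a_1<\dots<a_J$.

(a) Any smooth functions $h_m$ that lie between two positive constants define, through (\ref{ell}), an elliptic model in $\cG$.

(b) Fix an integer $q\geq1$ and a nonconstant $u>0$ in the span of $\iota$ and $a$. Let all $h_m$ equal a polynomial $h$ of degree at most $q$. If $h$ is close enough to the constant $1$, then $p$ and $p^u$ both belong to $\cR$. If $h$ is also nonconstant, then $\dim L=2$.
\end{proposition}

For a simple elliptic model, take positive nodes and $h_m(t)=t$. This gives $p_j=\exp((z_j-T(z))/a_j)$, where $T(z)$ makes the probabilities sum to one. One can check directly that $p^a=\nabla T$, so the reweighted system is again a gradient.

\begin{remark}\label{r:geom}
For three distinct values $u_i,u_j,u_k$, equation (\ref{hirota}) is the nonlinear wave equation that \citet{Zak00} associates with Veronese webs. He also shows that it governs when rescaled partial derivatives remain proportional to a gradient. Its version in more variables is the dispersionless Hirota system \citep{Pan25}. The separated form (\ref{ell}) corresponds to the orthotoric K\"ahler metrics of \citet{ACG06}, and case (iii) is analogous to the rigidity theorem of \citet{FKMR12}. Our proofs are direct and do not use these results.
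\end{remark}

\subsection{Familiar Models}

The exceptions can be ruled out by simple conditions on the errors.

\begin{proposition}\label{p:families}
Let $G\in\cR$. Each of the following conditions implies $\dim L=1$.

(a) Light tails: $E[\exp(c(\varepsilon_j-\varepsilon_k))]<\infty$ for all $c>0$ and all $j,k$.

(b) Heavy tails: $E[\exp(c(\varepsilon_j-\max_{k\neq j}\varepsilon_k))]=\infty$ for all $c>0$ and all $j$.

(c) The errors are exchangeable up to additive constants, and the model is not logit.

(d) The vector $\varepsilon$ is the sum of i.i.d.\ standard Gumbel errors and an independent normal vector $\eta$ with $\Var(\eta_i-\eta_j)>0$ for all $i\neq j$.

If $G$ is real analytic, as it is for probit and under (d), then $L(O)=L$ for every nonempty open $O$.
\end{proposition}

Condition (a) covers probit with any nondegenerate covariance, and (b) covers multivariate $t$ errors. These are conditions on the true model only. The researcher need not know that they hold, because identification is against all of $\cG$. Although the proof uses tails, the identification does not occur at infinity. If $\dim L=1$, then finitely many values of $z$ in (\ref{key}) already determine $\theta$ up to scale.

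\subsection{Unknown Utility Indices}\label{s:index}

Suppose that we observe instruments $W$, and that $Z$ is an unknown function of $W$. Identification of $\pi$ now means that all pairs of an index and a model in $\cG$ that fit the stratum densities of $W$ have the same shares.

\begin{proposition}\label{p:index}
Let $W$ have a smooth positive density on an open box, and let $O$ be the image of the box in $\cV$.

(a) Suppose that $G\in\cG$, $W\in\R^J$, and $Z_j=\nu_j(W_j)$, where the $\nu_j$ are unknown smooth functions with $\nu_j'>0$. If $\dim L(O)=1$, then $\pi$ is identified.

(b) Suppose that $W\in\R^{J-1}$ and $Z=BW$, where $B:\R^{J-1}\to\cV$ is an unknown linear isomorphism. There are finitely many $\psi_l\in C_c^\infty(O)$ with the following property. For every $G\in\cR$ and Lebesgue almost every $t$ near zero, the model $G+\sum_lt_l\psi_l$ belongs to $\cR$ and its shares are identified.
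\end{proposition}

Part (b) shows that generic identification does not require an instrument specific to each treatment.

\section{Treatment Effects}

\subsection{Identification}

Once $\pi$ is identified, so is the population distribution of all recorded variables, because it is the mixture of the strata with weights $\pi$. Every parameter that is identified under random sampling is then identified under stratification. This includes the ATE under unconfoundedness.\footnote{If (\ref{model}) holds conditionally on covariates $X$, the same derivation gives (\ref{key}) at each value of $X$, with $g_j$ the stratum density of $(Z,X)$.}

It also includes the LATE. Let $D(z)$ be the treatment chosen at $Z=z$, and let $z'=z+te_1$ with $t>0$. As in \citet{HUV08}, the effect of treatment 1 on those induced to take it is
\[
\beta(z,z')\equiv E[Y_1-Y_{D(z)}\,|\,D(z)\neq1,D(z')=1]=\frac{E[Y|Z=z']-E[Y|Z=z]}{p_1(z')-p_1(z)}.
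\]
The sets $\Pi(\cdot)$ do not use the outcomes. The next result shows that outcome data cannot in general repair a failure to identify the shares.

\begin{proposition}\label{p:late}
Let $J\geq2$ and $G\in\cR$, and assume full support. Suppose that $\tilde\pi\in\Pi(\cR)$ differs from $\pi$. The two populations can be given binary potential outcomes satisfying (\ref{model}) so that they have the same distribution of $(Y,Z)$ in every stratum, while some $\beta(z,z')$ is positive in one and negative in the other. If $J=2$, then $\Pi(\cR)=\Delta$.
\end{proposition}

With only two options, therefore, the outside information that \citet{HHRS24} require cannot in general be dispensed with.

\subsection{Asymptotic Distribution}

We observe independent random samples of sizes $n_j$ from the strata, with $n=\sum_jn_j$ and $n_j/n\to\pi_j^\ast>0$. Choose finitely many test functions $\varphi\in C_c^\infty(O)$, each paired with a triple $(i,j,k)$. Each pair defines a row of a matrix $M$ with $J$ columns. The row has entries $\int\varphi A_{ijk}$, $\int\varphi A_{jki}$, and $\int\varphi A_{kij}$ in columns $i$, $j$, and $k$, and zeros elsewhere. If $\dim L(O)=1$, some finite choice gives $M$ rank $J-1$, since all such rows together are equivalent to (\ref{key}).

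Let $\hat g_j$ be a kernel estimator of $g_j$, with a smooth compactly supported kernel of order $r$ and bandwidth $\delta$. Let $\hat M$ be the plug-in estimator of $M$. Write $M=[M_0,\,m_J]$, where $m_J$ is the last column, and normalize $\theta_j=\pi_J/\pi_j$. Our estimator is
\[
\hat\theta\equiv\begin{bmatrix}-(\hat M_0'\hat M_0)^{-1}\hat M_0'\hat m_J\\1\end{bmatrix},\qquad\hat\pi_j\equiv\frac{\hat\theta_j^{-1}}{\sum_k\hat\theta_k^{-1}}.
\]

To state its distribution, define a vector $\zeta_j(z)$ with one entry for each row of $M$. The entry is zero if $j$ is not in the row's triple. Otherwise, rotate the triple cyclically to the form $(i,j,k)$ and let the entry be
\[
\theta_k(2\varphi\,\partial_kg_i+g_i\partial_k\varphi)-\theta_i(2\varphi\,\partial_ig_k+g_k\partial_i\varphi).
\]
Also let
\[
\Gamma\equiv(\diag(\pi)-\pi\pi')\diag(\theta)^{-1}\begin{bmatrix}(M_0'M_0)^{-1}M_0'\\0\end{bmatrix}.
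\]

\begin{proposition}\label{p:asy}
Let $G\in\cG$. Suppose that $M$ has rank $J-1$, $n\delta^{J+1}\to\infty$, and $n\delta^{2r}\to0$. Let $S$ be a vector function of the recorded variables with finite second moments. Let $\bar S_j$ be its sample mean in stratum $j$, and let $C_S$ be the matrix with columns $E[S|D=j]$. Then
\[
\sqrt n\Bigl(\sum_j\hat\pi_j\bar S_j-E[S]\Bigr)\overset{d}{\to}\mathcal{N}\Bigl(0,\ \sum_j\frac{1}{\pi_j^\ast}\Var\bigl(\pi_jS+C_S\Gamma\zeta_j(Z)\,\big|\,D=j\bigr)\Bigr).
\]
\end{proposition}

Taking $S$ to be the vector of treatment indicators gives the distribution of $\hat\pi$. The delta method covers smooth functions of population means. An example is the reweighted Wald ratio of \citet{HHRS24} with $\hat\pi$ in place of $\pi$, provided that its first stage is nonzero. We make no claim of efficiency.

\section{Conclusion}

With three or more treatments, additive utility maximization and continuous instruments generically reveal the population shares that stratification hides. The exceptions are nested models whose upper level is elliptic, and the classical logit example is the most extreme of them. Outside these cases, treatment effects can be recovered without external information on the shares. For survey design, this is a reason to record which option each control took.

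\begin{thebibliography}{99}
\bibitem[Allen and Rehbeck(2019)]{AR19} Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \textit{Econometrica} 87, 1021--1054.
\bibitem[Apostolov et al.(2006)]{ACG06} Apostolov, V., D. Calderbank, and P. Gauduchon (2006). Hamiltonian 2-forms in K\"ahler geometry, I: General theory. \textit{Journal of Differential Geometry} 73, 359--412.
\bibitem[Bierlaire et al.(2008)]{BBM08} Bierlaire, M., D. Bolduc, and D. McFadden (2008). The estimation of generalized extreme value models from choice-based samples. \textit{Transportation Research Part B} 42, 381--394.
\bibitem[Chatterjee and Carroll(2005)]{CC05} Chatterjee, N. and R. Carroll (2005). Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. \textit{Biometrika} 92, 399--418.
\bibitem[Cosslett(1981)]{Cos81} Cosslett, S. (1981). Maximum likelihood estimator for choice-based samples. \textit{Econometrica} 49, 1289--1316.
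\bibitem[Daly and Zachary(1978)]{DZ78} Daly, A. and S. Zachary (1978). Improved multiple choice models. In \textit{Determinants of Travel Choice}. Saxon House.
\bibitem[Evans and Didelez(2015)]{ED15} Evans, R. and V. Didelez (2015). Recovering from selection bias using marginal structure in discrete models. \textit{UAI Workshop on Advances in Causal Inference}.
\bibitem[Fedorova et al.(2012)]{FKMR12} Fedorova, A., V. Kiosak, V. Matveev, and S. Rosemann (2012). The only K\"ahler manifold with degree of mobility at least 3 is $(\mathbb{C}P(n),g_{\text{Fubini--Study}})$. \textit{Proceedings of the London Mathematical Society} 105, 153--188.
\bibitem[Hahn et al.(2024)]{HHRS24} Hahn, J., J. Ham, G. Ridder, and S. Sheng (2024). Stratifying on treatment status. arXiv:2404.04700.
\bibitem[Heckman and Todd(2009)]{HT09} Heckman, J. and P. Todd (2009). A note on adapting propensity score matching and selection models to choice based samples. \textit{Econometrics Journal} 12, S230--S234.
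\bibitem[Heckman et al.(2008)]{HUV08} Heckman, J., S. Urzua, and E. Vytlacil (2008). Instrumental variables in models with multiple outcomes: The general unordered case. \textit{Annales d'\'Economie et de Statistique} 91/92, 151--174.
\bibitem[Hofbauer and Sandholm(2002)]{HS02} Hofbauer, J. and W. Sandholm (2002). On the global convergence of stochastic fictitious play. \textit{Econometrica} 70, 2265--2294.
\bibitem[Hsieh et al.(1985)]{HMM85} Hsieh, D., C. Manski, and D. McFadden (1985). Estimation of response probabilities from augmented retrospective observations. \textit{Journal of the American Statistical Association} 80, 651--662.
\bibitem[Kline and Walters(2016)]{KW16} Kline, P. and C. Walters (2016). Evaluating public programs with close substitutes: The case of Head Start. \textit{Quarterly Journal of Economics} 131, 1795--1848.
\bibitem[Manski and Lerman(1977)]{ML77} Manski, C. and S. Lerman (1977). The estimation of choice probabilities from choice based samples. \textit{Econometrica} 45, 1977--1988.
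\bibitem[Manski and McFadden(1981)]{MM81} Manski, C. and D. McFadden (1981). Alternative estimators and sample designs for discrete choice analysis. In \textit{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\bibitem[McFadden(1981)]{McF81} McFadden, D. (1981). Econometric models of probabilistic choice. In \textit{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
\bibitem[Panasyuk(2025)]{Pan25} Panasyuk, A. (2025). Rational interpolants and solutions of dispersionless Hirota system. arXiv:2504.06480.
\bibitem[Powell et al.(1989)]{PSS89} Powell, J., J. Stock, and T. Stoker (1989). Semiparametric estimation of index coefficients. \textit{Econometrica} 57, 1403--1430.
\bibitem[Song and Yu(2022)]{SY22} Song, K. and Z. Yu (2022). Estimation and inference on treatment effects under treatment-based sampling designs. \textit{Econometrics Journal} 25. arXiv:1707.02055.
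\bibitem[Zakharevich(2000)]{Zak00} Zakharevich, I. (2000). Nonlinear wave equation, nonlinear Riemann problem, and the twistor transform of Veronese webs. arXiv:math-ph/0006001.
\end{thebibliography}

\newpage
\appendix
\setcounter{section}{1}
\begin{center}{\Large Supplementary Material}\end{center}

\subsection{Useful Lemmas}

Lemma \ref{l:rum} collects standard facts \citep{DZ78,McF81,HS02} in the form that we need. Lemma \ref{l:nest} is a version of the Leontief--Sono separability criterion. Lemma \ref{l:kernel} is a two-sample version of the argument of \citet{PSS89}.

We write the Hessian of $G$ as the quadratic form $\sum_jdp_j\,dz_j$, and we write $L_F$ for the space $L$ of a model $F$. We use Hadamard's theorem: a proper local diffeomorphism from a connected manifold to a simply connected manifold is a diffeomorphism.

\begin{lemma}\label{l:rum}
Let $J\geq2$.

(a) Every model in $\cR$ belongs to $\cG$ and has $s_{jk}>0$.

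(b) Let $G$ be smooth with $G(z+c\iota)=G(z)+c$, and let $p=\nabla G$. Then $G\in\cR$ if and only if every derivative of $p$ is bounded, $p_j(z)\to0$ whenever some $z_k-z_j\to\infty$, and $f\equiv(-1)^{J-1}\partial_1\cdots\partial_JG>0$. In that case $f$ is the density of $-\varepsilon$.

(c) Let $G\in\cR$, and let $I$ be a set of at least two treatments. The model for the choice from $I$ alone belongs to $\cR$. Its probabilities and their derivatives are the limits of those of $p$ as $z_l\to-\infty$ for all $l\notin I$.
\end{lemma}

\begin{lemma}\label{l:sym}
Let $J\geq2$, $G\in\cG$, and $u>0$. The Jacobian of $p^u$ is symmetric on $O$ if and only if $u\in L(O)$.
\end{lemma}

\begin{lemma}\label{l:nest}
A model $G\in\cG$ has the form (\ref{nest}) for a given partition if and only if $s_{ik}=s_{jk}$ whenever $b(i)=b(j)\neq b(k)$. In that case, a vector that is constant on nests belongs to $L$ if and only if the vector of its $K$ values belongs to $L_F$.
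\end{lemma}

\begin{lemma}\label{l:ell}
Let $K\geq2$ and $a_1<\dots<a_K$.

(a) The map $P\mapsto\lambda$ is a diffeomorphism from the open simplex onto $\prod_m(a_m,a_{m+1})$, and
\begin{equation}
P_b=\frac{\prod_m(a_b-\lambda_m)}{\prod_{c\neq b}(a_b-a_c)}.\label{Plam}
\end{equation}

(b) If $dV_b=\sum_mh_m(\lambda_m)\,d\lambda_m/(\lambda_m-a_b)$, then $\sum_bP_b\,dV_b=0$ and
\begin{equation}
\sum_bdP_b\,dV_b=\sum_mh_m(\lambda_m)\Bigl(\sum_b\frac{P_b}{(\lambda_m-a_b)^2}\Bigr)d\lambda_m^2.\label{metric}
\end{equation}

(c) A convex surplus function $F$ is elliptic with nodes $a$ if and only if $a\in L_F$. The functions $h_m$ are determined by $F$ and $a$.
\end{lemma}

\begin{lemma}\label{l:kernel}
For $\varphi\in C_c^\infty(O)$, let $\Lambda(f_1,f_2)\equiv\int\varphi(f_2\partial_if_1-f_1\partial_if_2)$ and $\chi_k\equiv2\varphi\,\partial_ig_k+g_k\partial_i\varphi$. Let $\mathbb{D}_j$ denote the sample mean minus the population mean in stratum $j$. Under the bandwidth conditions of Proposition \ref{p:asy}, for $j\neq k$,
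\[
\Lambda(\hat g_j,\hat g_k)-\Lambda(g_j,g_k)=\mathbb{D}_k\chi_j-\mathbb{D}_j\chi_k+o_p(n^{-1/2}).
\]
\end{lemma}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma \ref{l:rum}]
Let $C_j(z)\equiv\{x\in\cV:x_k-x_j\geq z_k-z_j\text{ for all }k\}$. This is an orthant in the coordinates $(x_k-x_j)_{k\neq j}$, and these coordinates induce the same measure for every $j$. If $-\varepsilon$ has density $f$, then
\begin{equation}
p_j(z)=\int_{C_j(z)}f.\label{cone}
\end{equation}

(a) The function $G(z)=E[\max_j(z_j+\varepsilon_j)-\max_j\varepsilon_j]$ has gradient $p$ and satisfies $G(z+c\iota)=G(z)+c$. Since $f$ is bounded away from zero on compact sets, (\ref{cone}) gives $\partial_kp_j<0$ for $k\neq j$. The rows of the Hessian sum to zero, so the Hessian equals $\sum_{j<k}(-\partial_kp_j)(dz_j-dz_k)^2$. This is positive definite on $\cV$. By (\ref{cone}), $p_j\to0$ when $z_k-z_j\to\infty$. Thus $p:\cV\to\Delta$ is proper, and Hadamard's theorem applies.

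(b) Necessity follows from (a) and from differentiating (\ref{cone}) once in each $z_k$, $k\neq j$. For sufficiency, the integral of $f$ over the cube of side $t$ at the vertex of $C_j(z)$ is
\[
\sum_{I\not\ni j}(-1)^{|I|}\,p_j\Bigl(z+t\sum_{k\in I}e_k\Bigr).
\]
This tends to $p_j(z)$ as $t\to\infty$, which proves (\ref{cone}). The cones cover $\cV$ and overlap in null sets, so $\int f=\sum_jp_j=1$.

(c) The probabilities converge pointwise by monotone convergence. Since derivatives of each order are bounded, the Arzel\`a--Ascoli theorem shows that the limit has bounded derivatives of each order and that the derivatives converge. Differentiating (\ref{cone}) for the smaller model gives a continuous version of its error density. This density is a marginal of $f$, so it is locally bounded away from zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sym}]
Put $t_{jk}=(u_j-u_k)s_{jk}$ and $t_{jj}=0$, so that $t$ is antisymmetric. Since $\sum_i\partial_kp_i=0$,
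\[
\partial_kN=\sum_{i\neq k}\Bigl(\frac1{u_i}-\frac1{u_k}\Bigr)\partial_kp_i=N^2p_k^u\sum_ip_i^ut_{ik}.
\]
For $j\neq k$ it follows that $\partial_kp_j^u=-Np_j^up_k^u(u_ks_{jk}+\sum_ip_i^ut_{ik})$. Hence
\[
\partial_kp_j^u-\partial_jp_k^u=Np_j^up_k^u\sum_ip_i^u(t_{ij}+t_{jk}+t_{ki}).
\]
This vanishes if (\ref{hirota}) holds. Conversely, if it vanishes for all $j\neq k$, then $t_{jk}=v_j-v_k$ with $v_j=\sum_ip_i^ut_{ji}$. That implies (\ref{hirota}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:nest}]
If (\ref{nest}) holds and $b(i)\neq b(k)$, the chain rule shows that $s_{ik}$ equals the quantity $s_{b(i)b(k)}$ of $F$, evaluated at $(G_1,\dots,G_K)$. This proves necessity. Now let $u$ be constant on nests. Then (\ref{hirota}) holds automatically for triples that meet at most two nests, and for the other triples it is the equation for $F$. Since $(G_1,\dots,G_K)$ is onto $\R^K$, the last claim follows.

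For sufficiency, fix a nest $B_b$. Let $P_b=\sum_{i\in B_b}p_i$, and let $r_i=p_i/P_b$ for $i\in B_b$. For $k\notin B_b$, the derivative $\partial_k\log p_i=-p_ks_{ik}$ is the same for all $i\in B_b$. Hence $r$ depends only on $z_{B_b}$. For $j\in B_b$,
\[
\partial_jP_b=-\sum_{k\notin B_b}\partial_jp_k=\kappa p_j,\qquad\kappa\equiv\sum_{k\notin B_b}p_ks_{jk},
\]
where $\kappa$ does not depend on $j$. Thus $\partial_jr_i=\partial_jp_i/P_b-\kappa p_ip_j/P_b^2$ is symmetric in $i$ and $j$, and $r=\nabla G_b$ for a smooth $G_b$. Since $\sum_ir_i=1$, adding $c$ to all arguments of $G_b$ adds $c$ to its value.

Let $y_b=G_b(z_{B_b})$, and let $x_b$ be $z_{B_b}$ modulo constants. Then $(y,x_1,\dots,x_K)$ is a global coordinate system on $\R^J$, and $dG=\sum_bP_b\,dy_b$. Therefore $G=F(y)$ with $\nabla F=P$, and $F(y+c\iota)=F(y)+c$.

Describe a point of $\Delta$ by $P$ and the within-nest probabilities. In these coordinates, $\nabla G:\cV\to\Delta$ is the Cartesian product of $\nabla F,\nabla G_1,\dots,\nabla G_K$. Each factor is therefore a diffeomorphism. Finally,
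\[
\sum_idp_i\,dz_i=\sum_bdP_b\,dy_b+\sum_bP_b\sum_{i\in B_b}dr_i\,dz_i.
\]
The Hessians on the right involve separate groups of coordinates, so each is positive definite modulo constants.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ell}]
(a) The function $R$ decreases from $+\infty$ to $-\infty$ between consecutive nodes, and $\mu R(\mu)\to1$ as $\mu\to\infty$. Hence
\begin{equation}
\sum_bP_b\prod_{c\neq b}(\mu-a_c)=\prod_m(\mu-\lambda_m).\label{poly}
\end{equation}
The roots are simple, so they are smooth in $P$. Setting $\mu=a_b$ gives (\ref{Plam}). Conversely, for interlacing $\lambda$, formula (\ref{Plam}) gives positive numbers that satisfy (\ref{poly}) by Lagrange interpolation. Comparing leading coefficients shows that they sum to one.

(b) The first claim follows from $R(\lambda_m)=0$. For the same reason, when $\mu\neq\lambda_m$,
\begin{equation}
\sum_b\frac{P_b}{(\mu-a_b)(\lambda_m-a_b)}=\frac{R(\mu)}{\lambda_m-\mu}.\label{resolvent}
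\end{equation}
By (\ref{Plam}), $dP_b=P_b\sum_ld\lambda_l/(\lambda_l-a_b)$. The cross terms in $\sum_bdP_b\,dV_b$ vanish by (\ref{resolvent}) with $\mu=\lambda_l$, which gives (\ref{metric}).

(c) Let $V_b=y_b-F(y)$ and $P=\nabla F(y)$. The $V_b$ are unchanged by adding constants to $y$, so they are smooth functions of $\lambda$. They satisfy $\sum_bP_b\,dV_b=0$. Define the one-form
\[
\alpha_\mu\equiv\frac1{R(\mu)}\sum_b\frac{P_b\,dV_b}{\mu-a_b}=\frac{\sum_bP_b\prod_{c\neq b}(\mu-a_c)\,dV_b}{\prod_m(\mu-\lambda_m)}.
\]
For $\mu>a_K$ and $u=\mu\iota-a$, we have $\alpha_\mu=\sum_bP_b^u\,dy_b-dF$. By Lemma \ref{l:sym}, $a\in L_F$ if and only if $\alpha_\mu$ is closed for all $\mu>a_K$.

If $F$ is elliptic, (\ref{resolvent}) gives $\alpha_\mu=\sum_mh_m(\lambda_m)\,d\lambda_m/(\lambda_m-\mu)$, which is closed. Hence $a\in L_F$.

Conversely, let $a\in L_F$. In the second expression for $\alpha_\mu$, the coefficient of $\mu^{K-1}$ in the numerator is $\sum_bP_b\,dV_b=0$. Partial fractions therefore give
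\[
\alpha_\mu=\sum_m\frac{\omega_m}{\lambda_m-\mu},
\]
where the $\omega_m$ are smooth one-forms that do not depend on $\mu$. For all $\mu>a_K$,
\[
0=d\alpha_\mu=\sum_m\left[\frac{d\omega_m}{\lambda_m-\mu}-\frac{d\lambda_m\wedge\omega_m}{(\lambda_m-\mu)^2}\right].
\]
At each point the $\lambda_m$ are distinct, so uniqueness of partial fractions gives $d\lambda_m\wedge\omega_m=0$ and $d\omega_m=0$. The first equation says that $\omega_m=h_m\,d\lambda_m$ for a smooth function $h_m$. The second says that $h_m$ depends only on $\lambda_m$, because the domain of $\lambda$ is a box.

By (\ref{Plam}), the rational function $\mu\mapsto\alpha_\mu$ takes the value $dV_b$ at $\mu=a_b$. Thus $dV_b=\sum_mh_m(\lambda_m)\,d\lambda_m/(\lambda_m-a_b)$, which is (\ref{ell}) and determines the $h_m$. Since $\sum_bdP_b=0$, the left side of (\ref{metric}) is the Hessian of $F$. Hence $h_m>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:kernel}]
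Write $\hat g_j=\bar g_j+U_j$, where $\bar g_j=E[\hat g_j]$. On the support of $\varphi$, the difference $\bar g_j-g_j$ and its first derivatives are uniformly $O(\delta^r)$. Hence $\Lambda(\bar g_j,\bar g_k)=\Lambda(g_j,g_k)+o(n^{-1/2})$.

Integration by parts gives $\Lambda(U_j,\bar g_k)=-\int U_j(2\varphi\,\partial_i\bar g_k+\bar g_k\partial_i\varphi)$. This equals $-\mathbb{D}_j\chi_{k,n}$ for nonrandom functions $\chi_{k,n}$ that converge uniformly to $\chi_k$. By Chebyshev's inequality, it is $-\mathbb{D}_j\chi_k+o_p(n^{-1/2})$. Since $\Lambda$ is antisymmetric, we also have $\Lambda(\bar g_j,U_k)=\mathbb{D}_k\chi_j+o_p(n^{-1/2})$.

The remaining term $\Lambda(U_j,U_k)$ is an average of $n_jn_k$ doubly centered, uncorrelated terms. Before centering, each term is $O(\delta^{-J})$. It vanishes unless the two observations are within $O(\delta)$ of each other and of the support of $\varphi$, an event of probability $O(\delta^{J-1})$. The variance of the average is therefore $O(n^{-2}\delta^{-J-1})=o(n^{-1})$.
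\end{proof}

\subsection{Proofs of the Propositions}

\begin{proof}[Proof of Proposition \ref{p:linear}]
(a) By (\ref{bayes}),
\[
\frac{A_{ijk}}{\pi_i}=-\frac{g^2p_ip_jp_k}{\pi_i\pi_j\pi_k}(s_{ij}-s_{ik}).
\]
Multiplying by $u_i$ and summing cyclically shows that (\ref{key}) for $\theta=u/\pi$ is equivalent to (\ref{hirota}). Now let $\tilde\pi\in\Pi(\cG)$ and $u=\pi/\tilde\pi$. Then $\tilde g\tilde p_j=gp_j/u_j$ almost everywhere. Summing over $j$ and using continuity gives $\tilde p=p^u$ on $O$. By Lemma \ref{l:sym}, $u\in L(O)$.

(b) Let $u=\pi/\tilde\pi\in L$. By Lemma \ref{l:sym}, $p^u=\nabla G^u$ for a smooth $G^u$. Since $\sum_jp_j^u=1$, we have $G^u(z+c\iota)=G^u(z)+c$. Reweighting is a diffeomorphism of $\Delta$, so $p^u:\cV\to\Delta$ is a diffeomorphism and the Hessian of $G^u$ is nonsingular on $\cV$.

The same holds along the segment from $\iota$ to $u$, which consists of positive vectors in $L$. At each $z$ the Hessians vary continuously along this segment, so they remain positive definite. Thus $G^u\in\cG$. With $\tilde g=\sum_k\tilde\pi_kg_k$, it reproduces the stratum densities.

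Finally, let $G\in\cR$. The vector $p^u$ is a smooth function of $p$ on the closed simplex, and $p_j^u/p_j$ is bounded. Hence $p^u$ inherits the first two conditions of Lemma \ref{l:rum}(b). The third is the stated inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:class}]
If $G$ is nested with an elliptic upper model, Lemmas \ref{l:ell}(c) and \ref{l:nest} give a nonconstant element of $L$. Adding a multiple of $\iota$ makes it positive, so $\pi$ is not identified by Proposition \ref{p:linear}(b). That proposition also gives case (i).

Suppose that $\dim L\geq2$. Put $i$ and $j$ in the same nest if $u_i=u_j$ for every $u\in L$. There are $K\geq2$ nests. If $i\neq j$ share a nest and $k$ lies outside it, choose $u\in L$ with $u_k\neq u_i$. Then (\ref{hirota}) reads $(u_i-u_k)(s_{jk}-s_{ik})=0$. By Lemma \ref{l:nest}, $G$ has the form (\ref{nest}), and $L$ can be identified with $L_F$. By construction, any two nests are distinguished by some element of $L_F$.

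If $\dim L=2$, then $L_F$ is spanned by $\iota$ and a vector $a$, whose entries must be distinct. After ordering the nests, $F$ is elliptic by Lemma \ref{l:ell}(c). When $a_1<0<a_K$, the positive elements of $L_F$ are the positive multiples of $\iota+\tau a$ with $-1/a_K<\tau<-1/a_1$. This proves (ii).

If $\dim L\geq3$, take a basis of $L_F$ that contains $\iota$. Let $x_b$ be the vector of $b$th entries of the basis vectors. The points $x_1,\dots,x_K$ are distinct and do not all lie on a line. With $s$ now referring to $F$, equation (\ref{hirota}) says that for distinct $b,c,l$,
\[
(s_{bc}-s_{lb})(x_b-x_c)+(s_{cl}-s_{lb})(x_c-x_l)=0.
\]
If the three points are not collinear, then $s_{bc}=s_{cl}=s_{lb}$. If they are collinear, choose $x_m$ off their line. The triples $(b,l,m)$ and $(c,l,m)$ then give $s_{bl}=s_{ml}=s_{cl}$. In both cases $\partial_l\log(P_b/P_c)=0$.

It follows that $\log(P_b/P_c)=\phi_{bc}(y_b-y_c)$ for smooth functions that satisfy
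\[
\phi_{bc}(x)+\phi_{cl}(x')=\phi_{bl}(x+x')\quad\text{for all }x,x'.
\]
Differentiating in $x$ and in $x'$ shows that all the $\phi_{bc}$ are affine with a common slope $1/\sigma$. The slope is positive because the Hessian is positive definite. So $F$ is logit. All its $s_{bc}$ equal $1/\sigma$, which gives $L_F=\R^K$ and the stated form of $\Pi(\cG)$.

For $u>0$ constant on nests, we now have $p^u(z)=p(z-\sigma\log u)$. This only shifts the errors, so $p^u\in\cR$ whenever $p\in\cR$. This proves (iii). Since logit is elliptic, the first statement of the proposition follows as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:exist}]
(a) Let $0<c\leq h_m\leq C$. Define $V_b(P)$ by the right side of (\ref{ell}), starting the $m$th integral at the endpoint of $(a_m,a_{m+1})$ that is farther from $a_b$. Other constants of integration only translate $z$. The starting points run through all nodes other than $a_b$. When $h_m\equiv1$, each integral is negative and their sum is $\log P_b$ by (\ref{Plam}). In general, therefore,
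\[
C\log P_b\leq V_b\leq c\log P_b.
\]
As $P$ approaches the boundary, $\min_bV_b\to-\infty$ while $\max_bV_b\geq-C\log J$. So $V:\Delta\to\cV$ is proper. It is a local diffeomorphism by (\ref{metric}), and hence a diffeomorphism.

Let $p(z)$ be its inverse, and let $G(z)=z_b-V_b(p(z))$, which does not depend on $b$. By Lemma \ref{l:ell}(b), $dG=\sum_bp_b(dz_b-dV_b)=\sum_bp_b\,dz_b$, and the Hessian is positive definite. Thus $G\in\cG$, and $G$ is elliptic.

(b) Write $\gamma_j=h(a_j)$ and
\[
\frac{h(t)}{t-a_j}=\frac{\gamma_j}{t-a_j}+\frac{h(t)-h(a_j)}{t-a_j}.
\]
The second term is a polynomial, so it contributes a symmetric polynomial in $\lambda$ to (\ref{ell}). By (\ref{poly}), this is a polynomial in $p$. Therefore
\begin{equation}
z_j-G(z)=\gamma_j\log p_j+Q_j(p)+\text{constant},\label{Q}
\end{equation}
where $Q_j$ is a polynomial whose coefficients are linear in $h$ and vanish when $h$ is constant. Let $Q'$ be the Jacobian of $Q$. Differentiating (\ref{Q}) in $z_k$ gives
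\[
\bigl(I+\diag(p/\gamma)Q'(p)\bigr)\,\partial_kp=p_k\,(e_k/\gamma_k-p/\gamma).
\]

Fix a neighborhood of $\bar\Delta\times\{h=1\}$ on which this matrix is invertible, $\gamma>0$, and $N>0$. Let $\mathcal{S}$ be the ring of smooth functions of $(p,h)$ on it. The last display gives $\partial_k\mathcal{S}\subset p_k\mathcal{S}$, so every derivative of $p$ is bounded. Differentiating (\ref{Q}) then gives $\partial_kp_j\in p_jp_k\mathcal{S}$ for $j\neq k$. By induction, for each $\rho\in\mathcal{S}$ there is $\tilde\rho\in\mathcal{S}$ such that
\[
(-1)^{J-1}\partial_2\cdots\partial_J(p_1\rho)=p_1\cdots p_J\,\tilde\rho.
\]
Apply this with $\rho=1$ and with $\rho=1/(u_1N)$. At $h=1$, both $p$ and $p^u$ are logit with $\sigma=1$. The two functions $\tilde\rho$ then equal $(J-1)!$ and $(J-1)!/(N^J\prod_ju_j)$. Both are positive on the compact set $\bar\Delta$, so they remain positive there for $h$ near $1$.

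Equation (\ref{Q}) also gives $z_k-z_j\leq C'-\gamma_j\log p_j$ for a constant $C'$. Hence $p_j\to0$ when $z_k-z_j\to\infty$. By Lemma \ref{l:rum}(b), $p$ and $p^u$ belong to $\cR$.

Since $a\in L$, the nests in the proof of Proposition \ref{p:class} are singletons. If $\dim L\geq3$, then $G$ is logit, and $h$ is constant by Lemma \ref{l:ell}(c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:families}]
Suppose that $u\in L$ is not constant. Choose three treatments on which it is not constant, and label them so that $u_1<u_2<u_3$ or $u_1=u_2\neq u_3$. Below, $c$ and $C$ denote positive constants that may change from line to line.

(a) and (b). By Lemma \ref{l:rum}(c), equation (\ref{hirota}) holds in the model for these three treatments alone, to which $p$ and $s$ now refer. We show that, for large $t$,
\begin{equation}
\max_{j\neq k}\Pr(\varepsilon_j-\varepsilon_k\geq t)\geq ce^{-Ct}\qquad\text{and}\qquad p_1(-t,0,0)\leq Ce^{-ct}.\label{tails}
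\end{equation}
The first inequality contradicts (a). The second contradicts (b), because $p_1(-t,0,0)$ is at least $\Pr(\varepsilon_1-\max_{k\neq1}\varepsilon_k\geq t)$.

If $u_1<u_2<u_3$, then
\[
(u_3-u_1)s_{13}=(u_2-u_1)s_{12}+(u_3-u_2)s_{23},
\]
and all terms are positive. Hence $\partial_2\log p_2=p_1s_{12}+p_3s_{23}\leq Cs_{13}$. Along $(0,-t,0)$, the function $s_{13}$ has a finite limit by Lemma \ref{l:rum}(c). Thus $\Pr(\varepsilon_2-\varepsilon_1\geq t)\geq p_2(0,-t,0)\geq ce^{-Ct}$. We also have $\partial_1\log p_1\geq p_3s_{13}\geq cp_3s_{23}$. Along $(-t,0,0)$, the last expression has a positive limit by Lemma \ref{l:rum}(a) and (c). This proves (\ref{tails}).

If $u_1=u_2\neq u_3$, then $s_{13}=s_{23}$. By Lemma \ref{l:nest}, $p_3=\Psi(z_3-G_1(z_1,z_2))$, where $0<\Psi<1$, $\Psi'>0$, and we may take $G_1(0,0)=0$. Write $\partial_1G_1=r(z_1-z_2)$. By Lemma \ref{l:rum}(b),
\[
0<\partial_1\partial_2p_3=r(1-r)\Psi''+r'\Psi'.
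\]
The arguments of $\Psi$ and $r$ vary freely, so
\[
-\frac{\Psi''(t)}{\Psi'(t)}<\frac{r'(x)}{r(x)(1-r(x))}\quad\text{for all }t\text{ and }x.
\]
Fixing $x$ gives $\Psi'(t)\geq ce^{-Ct}$ for $t\geq0$. Therefore $\Pr(\max(\varepsilon_1,\varepsilon_2)-\varepsilon_3\geq t)=1-\Psi(t)\geq ce^{-Ct}$. Since $\Psi$ is bounded and strictly increasing, $\Psi''$ is negative at some point. Evaluating the left side there shows that $\log(r/(1-r))$ has slope at least $c$ everywhere. Hence $p_1(-t,0,0)\leq r(-t)\leq Ce^{-ct}$, and (\ref{tails}) holds again.

(c) Translating $z$ does not change $L$, so $L$ is invariant under permutations. Subtracting from $u$ the vector with entries 1 and 3 exchanged gives $e_1-e_3\in L$. Therefore $L=\R^J$, and the model is logit by Proposition \ref{p:class}(iii).

(d) Let $\ell_j=e^{z_j+\eta_j}/\sum_ke^{z_k+\eta_k}$. Then $s_{jk}=E[\ell_j\ell_k]/(E[\ell_j]E[\ell_k])$. As $z_1\to\infty$, we have $\ell_1\uparrow1$ and $e^{z_1-z_j}\ell_j\uparrow e^{\eta_j-\eta_1}$. By monotone convergence, $s_{12}$ and $s_{13}$ tend to one, and $s_{23}\to\exp\Cov(\eta_2-\eta_1,\eta_3-\eta_1)$. Since $u_2\neq u_3$, equation (\ref{hirota}) forces this covariance to be zero. Since $u_1\neq u_3$, letting $z_2\to\infty$ likewise gives $\Cov(\eta_1-\eta_2,\eta_3-\eta_2)=0$. The two covariances add up to $\Var(\eta_1-\eta_2)$, a contradiction.

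Finally, if $G$ is analytic, (\ref{hirota}) extends from $O$ to $\cV$ by the identity theorem. Probit probabilities are analytic because they are Gaussian convolutions of bounded functions. Under (d), they are analytic because $\ell_j$ is holomorphic and uniformly bounded on $\{\max_k|\operatorname{Im}z_k|<\pi/4\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:index}]
(a) The stratum densities determine $\log(p_j/p_J)$ at $\nu(w)$ up to additive constants. Since $p$ is a diffeomorphism on $\cV$, the Jacobian in $w$ of this vector of log odds has a one-dimensional kernel, spanned by $(1/\nu_j'(w_j))_j$.

Let $(\tilde\nu,\tilde G,\tilde\pi)$ fit the same data. Then $\tilde\nu_j'(w_j)/\nu_j'(w_j)$ is the same for all $j$ at every point of the box, so it is a constant $\kappa>0$. Thus $\tilde\nu=\kappa\nu+c$ for a constant vector $c$. The function $\tilde G(\kappa z+c)/\kappa$ has gradient $p^u$ on $O$, where $u=\pi/\tilde\pi$. By Lemma \ref{l:sym}, $u\in L(O)$, so $\tilde\pi=\pi$.

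(b) Let $(\tilde B,\tilde G,\tilde\pi)$ fit the data generated by $(B,G,\pi)$. Put $T=\tilde BB^{-1}$ and $u=\pi/\tilde\pi$. Then $\tilde p(Tz)=p^u(z)$ on $O$. Substitute this into (\ref{cyc}) for $\tilde p$ and multiply by $u_iu_ju_kN^2$. With $H$ the Hessian of $G$ and $\xi_i=u_iT^{-1}e_i\in\cV$, we obtain
\begin{equation}
\sum_{\text{cyclic}}\bigl[p_kH(\xi_i,e_j)-p_jH(\xi_i,e_k)\bigr]=0\quad\text{on }O\text{ for all distinct }i,j,k.\label{xi}
\end{equation}
This system is linear in $(\xi_1,\dots,\xi_J)$, and the line $\xi_i=\kappa e_i$ always solves it. Suppose that there are no other solutions. Then $\sum_iT^{-1}e_i=0$ implies $\sum_ie_i/u_i=0$ in $\cV$. So $u$ is constant and $\tilde\pi=\pi$.

It remains to show that there are generically no other solutions. Suppose first that $\xi$ solves (\ref{xi}) for every vector $p$ with $\sum_jp_j=1$ and every symmetric bilinear form $H$ on $\cV$. The coefficient of $p_k$ gives $H(\xi_i,e_j)=H(\xi_j,e_i)$. Hence
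\[
\ell(\xi_i)\ell(e_j)=\ell(\xi_j)\ell(e_i)
\]
for every linear functional $\ell$ on $\cV$. Since $J\geq3$, the vectors $e_i$ and $e_j$ are linearly independent in $\cV$. Unique factorization of polynomials in $\ell$ then gives $\xi_i=\kappa e_i$ for a common $\kappa$.

Because the space of $\xi$ has finite dimension, finitely many pairs $(p,H)$ already cut out this line. Choose one point of $O$ for each pair, all distinct. Choose the $\psi_l$ so that linear combinations of them can have any gradients and Hessians on $\cV$ at these points. The pairs $(p,H)$ of $G+\sum_lt_l\psi_l$ at these points are affine in $t$, and they equal the chosen pairs for some $t$. Some minor of order $J(J-1)-1$ of the resulting system (\ref{xi}) is therefore a nonzero polynomial in $t$. Off its zero set, the solutions form only the line. For small $t$, the perturbed model belongs to $\cR$ by Lemma \ref{l:rum}(b).
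\end{proof}

\begin{proof}[Proof of Proposition \ref{p:late}]
Let $u=\pi/\tilde\pi$, which is not constant. The second population has choice probabilities $p^u\in\cR$. Since $p$ is onto $\Delta$, there is a $z$ with $N(z)\neq1/u_1$. As $t\to\infty$, we have $N(z+te_1)\to1/u_1$. So we can choose $z'=z+te_1$, with $t>0$, such that $N(z')\neq N(z)$. Take $\varphi\in C_c^\infty(\cV)$ with $\varphi(z)=0$ and $\varphi(z')=1$.

In the first population, let $f$ be the density of $-\varepsilon$ and set
\[
\Pr(Y_1=1\,|\,-\varepsilon=x)=\frac12+c\,\frac{(-1)^{J-1}\partial_2\cdots\partial_J(p_1\varphi)(x)}{f(x)}.
\]
Do the same in the second population, using $p_1^u$ and its own error density. For a small common $c>0$, both expressions lie in $(0,1)$. Let $Y_2=\dots=Y_J$ be an independent Bernoulli variable with mean $y_0$. Integrating over the cone in (\ref{cone}) gives
\[
\Pr(Y=1\,|\,D=1,Z)=\tfrac12+c\,\varphi(Z)
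\]
in both populations. Thus the distribution of $(Y,Z)$ is the same in every stratum.

In the first population,
\[
\beta(z,z')=\frac12-y_0+\frac{c}{1-p_1(z)/p_1(z')}.
\]
In the second, $p_1(z)/p_1(z')$ is multiplied by $N(z')/N(z)\neq1$. The two values therefore differ. For small $c$, we can choose $y_0\in(0,1)$ so that they have opposite signs.

If $J=2$, every $p^u$ is a gradient by Lemma \ref{l:sym}, and $-\partial_2p_1^u>0$. The other conditions of Lemma \ref{l:rum}(b) are inherited from $p$. Hence $\Pi(\cR)=\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:asy}]
By Lemma \ref{l:kernel}, $\hat M\to M$ in probability. Apply the lemma to the three entries of each row and collect terms by stratum. Since $M\theta=0$,
\[
\hat M\theta=\sum_j\mathbb{D}_j\zeta_j+o_p(n^{-1/2}).
\]
The null space of $M$ is spanned by $\theta$, and $\theta_J=1$, so $M_0$ has full column rank. With probability tending to one, the first $J-1$ entries of $\hat\theta-\theta$ equal $-(\hat M_0'\hat M_0)^{-1}\hat M_0'\hat M\theta$. The Jacobian of the map $\theta\mapsto\pi$ is $-(\diag(\pi)-\pi\pi')\diag(\theta)^{-1}$. Hence $\hat\pi-\pi=\Gamma\sum_j\mathbb{D}_j\zeta_j+o_p(n^{-1/2})$, and
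\[
\sum_j\hat\pi_j\bar S_j-E[S]=\sum_j\mathbb{D}_j\bigl(\pi_jS+C_S\Gamma\zeta_j\bigr)+o_p(n^{-1/2}).
\]
The $\zeta_j$ are bounded and the strata are independent, so the central limit theorem gives the result.
\end{proof}

\end{document}
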